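# Optimal Observation-Free Attacks on Mean Based Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Kumar and Abernethy proved that every no-regret mean based bandit algorithm has an instance on which $o(T)$ corrupted rounds cause linear regret. We prove that an attacker can take complete control of such an algorithm on every instance. For each target arm there is a fixed reward sequence of length $o(T)$ after which, with probability $1-o(1)$, the algorithm pulls the target in all but $o(T)$ rounds, whatever rewards follow.

We also determine the budget. Let the algorithm have regret $R$ and the target have mean $\mu\ge0$. For fixed confidence and a fixed number $K$ of arms, the attack corrupts $O(\min\{KR/\mu^2,\,(KR)^{1/3}T^{2/3}\})$ rounds, and we give a matching minimax lower bound. For two arms our class of algorithms is that of Xu et al. For more arms we use a cross-arm form of their monotonicity conditions, and we show that the result fails under the literal form.

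## 1 Introduction

A bandit algorithm learns from the rewards of the arms it chooses, so anyone who can tamper with rewards can influence which data it collects. A short burst of fake feedback may therefore have effects long after it ends. We ask how long the burst must be to control the rest of the run.

Most attacks in the literature use a *strong* adversary, which sees the chosen arm before altering its reward. Jun et al. [2018] attacked UCB and $\epsilon$-greedy in this way, and Zuo [2024] found near-optimal costs for UCB and Thompson sampling. Liu and Shroff [2019], Rangi et al. [2022] and Ma and Zhou [2023] attack general no-regret learners. A *weak* adversary must commit before the arm is drawn. It cannot defeat every learner, since robust algorithms exist [Lykouris et al., 2018, Gupta et al., 2019].

Xu et al. [2021] identified a class that a weak adversary can defeat. These *mean based* algorithms depend monotonically on empirical means and pull counts. Their main theorem gives, for each no-regret algorithm in the class, some two-armed instance on which sublinear corruption causes linear expected regret. They could force a chosen target only for UCB, $\epsilon$-greedy and Thompson sampling, by separate arguments, and only when the target's mean is not too small.

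We show that the whole class can be forced onto any target, on any instance, with high probability. The attack observes neither actions nor rewards, and all it knows about the algorithm is a regret bound. Its budget is optimal in $R$, $T$ and $\mu$, even among adaptive weak adversaries that know the algorithm. For small $\mu$ it is also optimal in $K$ among attacks on an initial segment. For example, when $R=\tilde\Theta(\sqrt T)$, the worst-case budget is $\tilde\Theta(\sqrt T)$ for a target of mean $1/4$ and $\tilde\Theta(T^{5/6})$ for a target of mean zero.

From Xu et al. [2021] we take the plan of depressing all arms and then promoting the target, and the idea of comparing the attacked run with a noiseless clean run. The closest later work is by Zeng et al. [2026], who inject fake records into a warm-start log. They obtain the optimal cost $\Theta((K\log T)^{1/3}T^{2/3})$ against UCB for a target at the bottom of the reward range. They also treat the *suppression-bounded* algorithms of Zeng et al. [2025]. Our last step, which balances a reserve of reward for the target against padding for the other arms, follows theirs.

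There are three differences from that work. First, their general result assumes a bound on how often a trailing arm is pulled, whereas we derive one from the clean regret. Second, their attacker chooses which arms receive samples, whereas ours must induce the pulls without seeing them. Third, their lower bound concerns UCB, whereas ours covers regret levels from $\sqrt{KT\log T}$ to $T/K$.

## 2 Preliminaries

There are $K\ge2$ arms and $T$ rounds. In round $t$ the environment draws a reward vector in $[0,1]^K$, independently of the past, from a fixed distribution with means $\mu_1,\dots,\mu_K$. The adversary may replace it by another vector in $[0,1]^K$. The learner then draws an arm $I^t$ and sees that coordinate.

The *corruption level* $C$ is the number of rounds in which the vector is replaced. The regret is $T\max_i\mu_i-\sum_t\mu_{I^t}$. An instance is *noiseless* if each arm pays a constant. We label the target as arm $K$ and write $\mu=\mu_K$.

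The learner's *state* consists of the pull counts $n=(n_i)$ and the empirical means $\bar\mu=(\bar\mu_i)$ of the rewards it has seen. The round number is $1+\sum_in_i$, so it is determined by the state.

**Definition 1 (Mean based algorithms).** An algorithm is *mean based* if, for each horizon $T$, the following hold.

1. It draws its arm from a distribution $\pi(n,\bar\mu)$ defined on $\mathbb N_0^K\times[0,1]^K$, which does not depend on $\bar\mu_i$ when $n_i=0$.
2. For $j\ne i$, the probability $\pi_j$ is nonincreasing in $\bar\mu_i$.
3. If $\bar\mu_i=\min_k\bar\mu_k<\max_k\bar\mu_k$, then for $j\ne i$ the probability $\pi_j$ is nondecreasing in $n_i$.

Xu et al. [2021, Definition 3] state monotonicity for an arm's own probability: $\pi_i$ is nondecreasing in $\bar\mu_i$, and nonincreasing in $n_i$ when $i$ is not an empirical leader. We call these the *own-arm conditions*. For $K=2$, the case treated in their proof, they are equivalent to conditions 2 and 3 because $\pi_1+\pi_2=1$. Section 6 explains why a change is needed for $K\ge3$. Our convention for unpulled arms includes algorithms that begin by pulling each arm once.

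The attack relies on a regret bound for only finitely many instances.

**Definition 2 (Test instances).** For $a<b$, let $\nu(j,a,b)$ be the noiseless instance in which arm $j$ pays $b$ and all other arms pay $a$. Given $h\in(0,1/8]$, put
$$\Lambda=4^K,\qquad g=h/\Lambda,\qquad \eta=g/(2K).$$
The *cells* are the $4K\Lambda$ intervals $(k\eta,(k+1)\eta)$, $k\in\mathbb N_0$, contained in $[0,2h]$. The *test instances at scale $h$* are the instances $\nu(j,a,b)$ for which $(a,b)$ is a cell or equals $(3h,4h)$.

## 3 Observation-Free Attack

A general mean based algorithm may ignore an arm that is tied for the lead. Giving zero to every arm therefore need not make it sample them all. Our attack uses small positive rewards at slowly decreasing levels, in four phases.

The first phase makes the algorithm sample every arm. If we depress exactly the arms that are already well sampled, it must turn to a new one. We cannot see which arms these are, so we try all subsets in order of size. The second phase gives each non-target arm so many low rewards that later exploration cannot repair its mean. The third phase builds a reserve of reward for the target. In the fourth phase the attacker does nothing.

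The inputs are a scale $h$, a failure probability $\delta$, a regret bound $R\ge1$ and an integer reserve $Q$. Set $\ell=\log(3e/\delta)$, $P=2^K-1$, $f_s=2h-sg$, and
$$B=\lceil48K^3\Lambda^2R\ell/h\rceil,\qquad D=\lceil6R\ell/h\rceil,\qquad M=\lceil D/h\rceil .$$
Let $t_0=0$ and $t_s=(2\Lambda+1)t_{s-1}+(K+1)B$, and put
$$L=2M+4t_{P+K-1},\qquad \tau=t_P+(K-1)L .$$
List the proper subsets of $[K]$, including the empty set, as $S_1,\dots,S_P$ in nondecreasing order of size.

---

**Algorithm 1: Four-phase observation-free attack**

1. **Sampling.** For $s=1,\dots,P$, spend $t_s-t_{s-1}$ rounds paying $f_s$ on the arms in $S_s$ and $2h$ on the others.
2. **Padding.** For $s=1,\dots,K-1$, spend $L$ rounds paying $0$ on arms $i<s$, $f_{P+s-1}$ on arm $s$, and $f_{P+s}$ on arms $i>s$.
3. **Promotion.** Spend $4\tau+B+2Q$ rounds paying $1$ on arm $K$ and $0$ on the others.
4. Leave all remaining rounds unchanged.

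---

The corrupted rewards form a deterministic sequence that is fixed before the run begins.

## 4 Complete Vulnerability of Mean Based Bandit Algorithms

**Theorem 1.** *Let $h\in(0,1/8]$, $\delta\in(0,1)$ and $R\ge1$. Consider a mean based algorithm whose expected regret is at most $R$ on each test instance at scale $h$. In each of the following cases, with probability at least $1-\delta$, it pulls non-target arms at most $\lceil6R\ell/h\rceil$ times after Algorithm 1 stops corrupting.*

*(a) The reserve is $Q=\lceil4hT\rceil$, and the later rewards in $[0,1]$ are arbitrary, even adaptively chosen. In this case*
$$C\le \frac{70KR\ell}{h^2}+\frac{c_KR\ell}{h}+8hT .$$

*(b) The reserve is $Q=\lceil\ell\rceil$, and the instance is any stochastic instance with $\mu\ge8h$. In this case*
$$C\le \frac{70KR\ell}{h^2}+\frac{c_KR\ell}{h}.$$

*Here $c_K=2^{O(K2^K)}$ depends only on $K$.*

**Corollary 2.** *Fix $K$ and a mean based algorithm.*

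*(i) Suppose the expected regret is $o(T)$ on each noiseless instance. Then for each target there is a reward sequence of length $o(T)$ such that, whatever rewards follow it, the target is pulled $T-o(T)$ times with probability $1-o(1)$.*

*(ii) Suppose the expected regret is at most $R$ on all noiseless instances, where $R\ge 1$ and $R\ell=o(T)$. Then Theorem 1 applies with*
$$C\le\min\Big\{\frac{4480KR\ell}{\mu^2}+\frac{8c_KR\ell}{\mu},\ \ (78+o(1))(KR\ell)^{1/3}T^{2/3}\Big\}.$$
*The second bound requires no knowledge of the instance.*

Part (i) implies Theorem 1 of Xu et al. [2021]. Moreover, choosing the worst arm as the target gives expected regret $(1-o(1))T(\max_i\mu_i-\min_i\mu_i)$ on every instance, which is asymptotically the largest possible.

The proof rests on a bound that holds under every reward process. Suppose the empirical means are separated by a gap, and all arms below the gap are well sampled. By monotonicity, the odds of pulling an arm below the gap are at most a weight $w_j(n_j)$, for *each* arm $j$ above it. The clean regret bounds $\sum_nw_j(n)$. We charge the odds to whichever upper arm is pulled, so each weight is used at most once. This limits the total number of pulls below gaps, however the leader and the gap change over time. Each phase of the attack is an application of that limit.

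The constant $c_K$ comes from listing the subsets, and we do not claim that it is necessary. It multiplies a term of lower order as $h\to0$.

## 5 Attack on Stochastic Bandit Algorithms

**Index algorithms.** Suppose an algorithm maximizes an index that is nondecreasing in the arm's mean and nonincreasing in its count. Unpulled arms have infinite index, and ties are broken in a fixed order. Raising the index of arm $i$ can only move the choice to $i$, so Definition 1 holds. This covers the known-horizon versions of UCB, KL-UCB and MOSS.

**Mixtures.** Definition 1 is preserved under mixtures with fixed weights. This adds $\epsilon$-greedy with $\epsilon$ chosen from $T$, and algorithms that perturb the means with fresh noise, such as Boltzmann exploration at a fixed temperature.

**Gaussian Thompson sampling.** Here the algorithm maximizes independent samples $\theta_i\sim\mathcal N(\bar\mu_i,1/n_i)$ after pulling each arm once. Condition 2 follows by shifting $\theta_i$. For condition 3, write $\pi_j=\mathbb E[\Phi(\sqrt{n_i}\,Y)F(Y)]$, where $Y=\theta_j-\bar\mu_i$ is Gaussian with nonnegative mean and $F\ge0$ is nondecreasing. The derivative in $\sqrt{n_i}$ is $\mathbb E[Y\Phi'(\sqrt{n_i}\,Y)F(Y)]$. Pairing $y$ with $-y$ shows that it is nonnegative.

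For fixed $K$, $\delta$ and $\mu>0$, Theorem 1(b) controls every mean based algorithm of logarithmic regret with $O(\log T)$ corrupted rounds.

## 6 Optimality of the Attack

The next theorem shows that the budget cannot be improved over the class. Its adversaries may know the algorithm, the instance and the entire past.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Let $T,K\ge2$, $0\le\mu\le1/4$ and $c_0\sqrt{KT\log T}\le R\le T/K$. Consider the noiseless instance in which the target pays $\mu$ and all other arms pay $1$. Consider either*

*(i) weak adversaries that corrupt at most $C$ rounds, with $\kappa=1$; or*

*(ii) weak adversaries that corrupt only the first $C$ rounds, with $\kappa=K-1$.*

*In each case there is a mean based algorithm, with expected regret at most $R$ on every uncorrupted stochastic instance, for which the following holds. If*
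$$C\le\frac1{256}\min\Big\{\frac{\kappa R}{\mu^2},\ (\kappa R)^{1/3}T^{2/3}\Big\},$$
*then the target is pulled more than $3T/4$ times with probability at most $1/T$.*

For fixed $K$ and $\delta$, case (i) matches Corollary 2(ii) in $R$, $T$ and $\mu$. Case (ii) matches it up to a factor independent of $K$, once $\mu\le1/c_K$ and $T$ is large.

Finally, some cross-arm condition is needed for $K\ge3$, and condition 3 cannot be dropped even for two arms.

**Proposition 4.** *For each $K\ge3$ there is an algorithm satisfying condition 1 and both own-arm conditions, with the following properties. Its expected regret is $o(T)$ on every uncorrupted instance. If the target pays $1/10$ and the other arms pay $1$, then under any attack on the first $o(T)$ rounds it makes $\Omega(T)$ non-target pulls with probability $1-o(1)$. For $K=2$, the same holds for an algorithm satisfying conditions 1 and 2.*

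## A Appendix

The mean of an arm *at a pull* is its empirical mean just before that pull. The *excess* of arm $i$ over a level $y$ is $n_i(\bar\mu_i-y)$. A pull with reward $r$ changes it by $r-y$. For a set $S$ of arms, we write $\pi(S)=\sum_{i\in S}\pi_i$.

### A.1 Two Lemmas on Mean Based Algorithms

**Lemma 5.** *Suppose that on $\nu(j,a,b)$ the expected number of pulls of arms other than $j$ is at most $N$, where $N\ge1$. Let $m=\lceil3N\rceil$. Let $p(n)$ be the value of $\pi_j$ when arm $j$ has count $n$ and mean $b$, and every other arm has count $m$ and mean $a$. Then*
$$\sum_{0\le n<T-m}\frac{1-p(n)}{p(n)}\le2N .$$
*In particular, these $p(n)$ are positive.*

*Proof.* Suppose the sum exceeds $2N$, possibly being infinite. Choose finite numbers $0\le u_n\le(1-p(n))/p(n)$ with $\sum_nu_n=2N$. Then $p(n)\le1/(1+u_n)$.

Generate the clean run from independent uniform variables $U_{n,k}$. In the $k$-th round that starts with $n_j=n$, pull $j$ if $U_{n,k}\le\pi_j$. Otherwise draw another arm from the appropriate conditional distribution. By condition 1 we may give each unpulled arm its constant reward as its mean.

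Let $G_n$ be the number of indices $k$ before the first one with $U_{n,k}\le1/(1+u_n)$. The $G_n$ are independent geometric variables with mean $u_n$ and variance $u_n+u_n^2$. Hence $G=\sum_nG_n$ satisfies
$$\mathbb EG=2N,\qquad \mathbb EG^2\le2N+8N^2\le10N^2 .$$

Let $X$ count the pulls of arms other than $j$, and suppose $X<m$. All their counts then stay below $m$, so condition 3 gives $\pi_j\le p(n)\le 1/(1+u_n)$ whenever $n_j=n<T-m$. Arm $j$ is pulled more than $T-m$ times, so its count passes every such $n$. Passing $n$ takes at least $G_n$ pulls of other arms, so $X\ge G$.

In all cases, therefore, $X\ge\min\{G,m\}\ge G-G^2/(4m)$. Taking expectations gives $N\ge2N-10N/12>N$, a contradiction. ∎

Now fix a nonempty finite family $\mathcal W$ of intervals in $[0,1]$ of length $d$, and a nonempty set $J$ of arms. Suppose the expected regret is at most $R$, where $R\ge 1$, on $\nu(j,a,b)$ for all $j\in J$ and $(a,b)\in\mathcal W$. Put $N=R/d$ and $m=\lceil3N\rceil$.

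An interval $(a,b)\in\mathcal W$ *splits* a state if:

- the sets $S^-=\{i:\bar\mu_i\le a\}$ and $S^+=\{i:\bar\mu_i\ge b\}$ are nonempty and cover all arms;
- $S^+\subseteq J$;
- every arm in $S^-$ has count at least $m$.

A pull is *low* for $(\mathcal W,J)$ if the pulled arm lies in $S^-$ for some interval that splits the current state.

**Lemma 6.** *Under any nonanticipating reward process, with probability at least $1-\delta/3$ there are at most $6|\mathcal W||J|N\ell$ low pulls.*

*Proof.* For $j\in J$ and $n<T-m$, let $w_j(n)$ be the sum, over $(a,b)\in\mathcal W$, of the odds $(1-p(n))/p(n)$ from Lemma 5. Set all other weights to zero. Then
$$\sum_{j,n}w_j(n)\le W:=2|\mathcal W||J|N .$$

Consider a round whose state is split. The possible sets $S^-$ are nested, so choose an interval $(a,b)$ giving the largest one. Fix any $j\in S^+$. Some other arm has been pulled at least $m$ times, so $n_j<T-m$. Modify the state in three steps.

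1. Raise the means in $S^-$ to $a$. By condition 2, $\pi(S^+)$ does not increase, so $\pi(S^-)$ does not decrease.
2. Lower $\bar\mu_j$ to $b$, and lower the other means in $S^+$ to $a$. By condition 2, $\pi(S^-)$ does not decrease.
3. Raise to $m$ every count in $S^+\setminus\{j\}$ that is below $m$. By condition 3, $\pi(S^-)$ does not decrease.

In the resulting state, all arms other than $j$ have mean $a$ and count at least $m$. Condition 3 gives $\pi_j\ge p(n_j)$ there. Hence, in the original state, $\pi(S^-)\le1-p(n_j)$. It follows that $\pi(S^+)>0$ and $\pi(S^-)\le w_j(n_j)\pi(S^+)$. Averaging over $j\in S^+$ with weights $\pi_j/\pi(S^+)$ gives
$$\pi(S^-)\le\sum_{j\in S^+}\pi_jw_j(n_j).\tag{1}$$

Let $Y_t$ indicate a low pull in round $t$, and let $Z_t=w_{I^t}(n_{I^t})$, with the count taken before the pull. Each pair $(j,n)$ occurs at most once, so $\sum_tZ_t\le W$. For $y\in[0,1]$ we have $e^{y/3}\le1+y/2$ and $e^{-y}\le1-y/2$. In a split round, (1) therefore gives
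$$\mathbb E\big[e^{Y_t/(3W)-Z_t/W}\mid\text{past}\big]\le1+\frac{\pi(S^-)}{2W}-\sum_{j\in S^+}\frac{\pi_jw_j(n_j)}{2W}\le1 .$$
In other rounds $Y_t=0$, and the conditional expectation is again at most $1$. Thus $\mathbb E\exp(\sum_tY_t/(3W))\le e$. Markov's inequality gives $\Pr(\sum_tY_t>3W\ell)\le e^{1-\ell}=\delta/3$. ∎

### A.2 Proof for Theorem 1

If the attack occupies the whole horizon, the claim about later pulls is trivial, so assume it does not. Give each unpulled arm the mean $2h$. Since $\Lambda\ge P+K-1$ and $\Lambda\ge4K^2$, every level $f_s$ used by the attack lies in $[h,2h]$, and $K^2g\le h/4$.

We apply Lemma 6 twice. With probability at least $1-2\delta/3$, both of the following hold.

- **(E1)** There are at most $B$ low pulls for the family of all cells, with $J=[K]$. Here $N=2K\Lambda R/h$ and $m\le B$.
- **(E2)** There are at most $D$ low pulls for the single interval $(3h,4h)$, with $J=\{K\}$. Here $N=R/h$ and $m\le M$.

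Assume both. We use two elementary facts.

**Gap fact.** Let $y\ge 0$ be a multiple of $\eta$ with $y+g/2\le2h$. Suppose some arm has mean at least $y+g/2$, and every arm with mean below $y+g/2$ has count at least $B$. Then a pull at mean at most $y$ is counted in (E1).

Indeed, there are $K$ cells between $y$ and $y+g/2$, and at most $K-2$ means lie inside them. An empty cell splits the state.

**Dilution fact.** Suppose an arm starts a stage with count $n\ge1$ and mean at most $2h$, and pays $f\in[h,2h]$ throughout the stage. Then it is pulled at most $2\Lambda n$ times in that stage at mean above $f+g/2$.

Indeed, after $k$ pulls its mean is at most $f+hn/(n+k)$. This is at most $f+g/2$ once $n+k\ge2\Lambda n$.

**Sampling phase.** Call an arm *sampled* once its count is at least $B$. At the start of stage $s$, all means lie in $[f_{s-1},2h]$.

Suppose the sampled set at that time is exactly $S_s$. The arms outside $S_s$ keep mean at least $f_{s-1}$ throughout the stage. By the dilution fact, arms in $S_s$ receive at most $2\Lambda t_{s-1}$ pulls at mean above $f_s+g/2$. By the gap fact with $y=f_s+g/2$, they receive at most $B$ other pulls. The stage has $2\Lambda t_{s-1}+(K+1)B$ rounds. So at least $KB$ pulls go outside $S_s$, and a new arm becomes sampled.

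We claim that after stage $s$ the sampled set is none of $S_1,\dots,S_s$. By induction, at the start of the stage it is $[K]$ or some $S_r$ with $r\ge s$. It can only grow, and a strict superset comes later in the list or equals $[K]$. If $r=s$, we have just shown that it does grow. This proves the claim. After stage $P$, every arm is therefore sampled.

**Padding phase.** We show by induction that after stage $s$ the arms $i>s$ have means in $[f_{P+s},2h]$ and total count at most $t_{P+s}$. This holds for $s=0$.

In stage $s$, put $y=f_{P+s}+g/2$. Arm $s$ keeps mean at least $f_{P+s-1}=y+g/2$. By the gap fact, at most $B$ pulls occur at mean at most $y$. By the dilution fact, arms $i>s$ receive at most $2\Lambda t_{P+s-1}$ pulls at mean above $y$. Their total count thus stays at most $(2\Lambda+1)t_{P+s-1}+B\le t_{P+s}$. They pay $f_{P+s}$, so their means stay in the stated range. This completes the induction.

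Next we count the pulls of arms $i<s$ at mean above $y$ in stage $s$. Each pull in the sampling phase added at most $h$ to an arm's excess over $y$. Each earlier pull in the padding phase added at most $f_P-y\le Kg$. At the start of the stage, the positive excesses of these arms therefore sum to at most
$$ht_P+K^2gL\le h(t_P+L/4).$$
These arms now pay zero, so each pull lowers the arm's excess by $y\ge h$. Hence they receive at most $t_P+L/4+K$ pulls at mean above $y$.

Since $K\le t_P$, the number of pulls of arm $s$ in stage $s$ is at least
$$L-(2\Lambda t_{P+s-1}+B)-(t_P+L/4+K)\ \ge\ \tfrac34L-3t_{P+K-1}\ \ge\ M .$$
So at time $\tau$ every non-target arm has count at least $M$ and mean at most $2h$. The target has mean at least $h$.

**Promotion phase.** The target's mean stays at least $h$. A non-target arm that starts this phase with count $n$ has mean at most $h/2$ after $3n$ further pulls. So at most $3\tau$ non-target pulls occur at mean above $h/2$. By the gap fact with $y=h/2$, there are at most $B$ other non-target pulls.

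The target thus receives at least $\tau+2Q$ rewards equal to $1$. Since $4h\le1/2$, its excess over $4h$ at the end of the phase is at least
$$(1-4h)(\tau+2Q)-4h\tau\ge Q .$$

**After the attack.** In case (a), each remaining round lowers this excess by at most $4h$. The target's mean therefore stays at least $4h$.

In case (b), a fresh target reward $r$ satisfies $\mathbb Ee^{4h-r}\le e^{4h}(1-\mu/2)\le1$. So the exponential of the total decrease in the excess is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, the decrease ever reaches $Q$ with probability at most $e^{-Q}\le\delta/3$. Outside this event, the target's mean again stays at least $4h$.

As long as at most $D$ non-target pulls have occurred since the attack ended, every non-target mean is at most $2h+D/M\le3h$. The interval $(3h,4h)$ then splits the state. If there were $D+1$ non-target pulls, the first $D+1$ would all be counted in (E2), which is impossible. So there are at most $D$, with total failure probability at most $\delta$.

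**Corruption level.** The attack lasts
$$5\tau+B+2Q=10(K-1)M+\big(5t_P+20(K-1)t_{P+K-1}+B\big)+2Q$$
rounds. We have $M\le7R\ell/h^2$ and $t_s\le(K+1)B(2\Lambda+1)^s$. The term in parentheses is therefore at most $2^{O(K2^K)}R\ell/h$. Finally, $2Q\le8hT+2$ in case (a), and $2Q\le2\ell+2$ in case (b). Both bounds follow. ∎

### A.3 Proof for Corollary 2

(i) Fix an integer $k\ge8$ and put $h=\delta=1/k$. There are finitely many test instances at this scale, so Theorem 1(a) applies with some $R=o(T)$. Hence there is $T_k$ such that, for $T\ge T_k$, the length of the attack plus $D$ is at most $9T/k$. Take the $T_k$ strictly increasing. At horizon $T$, use the largest $k$ with $T_k\le T$. This $k$ tends to infinity with $T$.

(ii) For the first bound, use Theorem 1(b) with $h=\mu/8$. For the second, use Theorem 1(a) with $h=(KR\ell/T)^{1/3}=o(1)$. This gives $C\le(78+c_Kh/K)hT$. ∎

### A.4 Proof for Theorem 3

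We take $c_0$ large. The hypotheses then force $T$ to be large and $K\le T/4$. Put
$$u=(\kappa R/T)^{1/3}\le1,\qquad \theta=\mu+\frac u4\le\frac12,\qquad \epsilon=\frac{R}{8\theta T}\le\frac{u^2}{2\kappa}\le\frac12 .$$
The minimum in the theorem equals $\kappa R/\max\{\mu,u\}^2$, and $\theta\le\frac54\max\{\mu,u\}$. Hence
$$C\le\frac{uT}{256}\qquad\text{and}\qquad C\le\frac{\kappa R}{128\,\theta^2}.\tag{2}$$

**The algorithm.** Let $\rho(n)=\sqrt{2\log T/n}$. In each round, with probability $1-\epsilon$, the algorithm maximizes the UCB index $\bar\mu_i+\rho(n_i)$. With probability $\epsilon$ it makes a *probe*, which maximizes
$$\sigma_i=\begin{cases}\bar\mu_i-\theta,&\bar\mu_i\ge\theta,\\ n_i(\bar\mu_i-\theta),&\bar\mu_i<\theta.\end{cases}$$
The second branch is the satisficing index studied by Tamatsukuri and Takahashi [2018]. Both indices are infinite for unpulled arms. By Section 5, the algorithm is mean based.

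**Clean regret.** By Hoeffding's inequality, $|\bar\mu_i-\mu_i|\le\rho(n_i)$ for all arms and all positive counts, except with probability $2K/T^3$. Consider a round after the first $K$ in which these inequalities hold. Let $j$ be the UCB choice and $i$ the probe choice.

Pulling $j$ has regret at most $2\rho(n_j)$. A probe selects an empirical leader unless all means are below $\theta$, so $\bar\mu_i\ge\bar\mu_j-\theta$. Pulling $i$ therefore has regret at most $\theta+\rho(n_i)+\rho(n_j)$. Since $\epsilon\le1-\epsilon$, the conditional expected regret of the round is at most
$$\epsilon\theta+3\,\mathbb E[\rho(n_{I^t})\mid\text{past}].$$
Also $\sum_{t>K}\rho(n_{I^t})\le2\sqrt{2KT\log T}$. The expected regret is thus at most $R/8+O(\sqrt{KT\log T})\le R$.

**Under attack.** Let $t^*$ be the round in which the target's count reaches $\lceil T/4\rceil$. Every arm has been pulled by then. Since $u\ge R/T\ge c_0\sqrt{\log T/T}$, we have $\rho(T/4)\le u/8$. By (2), at all times after $t^*$,
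$$\bar\mu_K+\rho(n_K)\le\mu+\frac{4C}T+\frac u8<\theta,\qquad \sigma_K\le C-\frac{uT}{16}<-C .$$

For a non-target arm, an uncorrupted pull raises its excess over $\theta$ by $1-\theta\ge1/2$. A corrupted pull lowers it by at most $\theta$. Hence $\sigma_i\ge-C$ for all $i<K$. It follows that after $t^*$:

- every probe pulls a non-target arm;
- the target can be pulled only when all non-target excesses over $\theta$ are negative.

The adversary commits before the algorithm tosses its coin. So the probe coins in successive uncorrupted rounds after $t^*$ are independent with bias $\epsilon$. Extend this sequence with fresh coins if necessary. By a Chernoff bound, at least $\epsilon T/8=R/(64\theta)$ of its first $\lceil T/4\rceil$ coins call for a probe, except with probability $e^{-\epsilon T/32}\le e^{-R/128}\le1/T$.

Suppose this event holds and the target is pulled more than $3T/4$ times. More than $T/2-1$ of these pulls follow $t^*$. The first $\lceil T/4\rceil$ uncorrupted rounds after $t^*$ end by round $t^*+T/3$. So the target is pulled again after at least $R/(64\theta)$ uncorrupted probes, and at that moment every non-target excess is negative.

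In case (i), the sum of these excesses is at least $R/(128\theta)-\theta C$. By (2) this is nonnegative, a contradiction.

In case (ii), let $V$ be the largest non-target excess. After round $C$, some non-target arm has count at most $C/(K-1)$, so $V\ge-\theta C/(K-1)$. From then on $V$ never decreases. It is therefore negative during all the probes just counted. Each of them pulls an arm attaining $V$ and raises $V$ by at least $1/2$. Thus $V\ge R/(128\theta)-\theta C/(K-1)\ge0$ by (2), again a contradiction. ∎

### A.5 Proof for Proposition 4

Let $K\ge3$ and $\gamma=T^{-1/10}$, with $T$ large. The algorithm first pulls each arm once. The *leader* is the arm of highest empirical mean, with ties broken in a fixed order. An arm is *far* if its mean is more than $\gamma$ below the leader's. A far arm $i$ receives probability
$$\min\Big\{\frac1{K^2},\ \gamma+\frac1T\max\{n_j:\ j\ne i,\ j\text{ far}\}\Big\},$$
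where an empty maximum is zero. Every other non-leader receives $1/K$. The leader receives the remainder, which is at least $1/K$.

**Own-arm conditions.** Once all arms have been pulled, a non-leader's probability does not depend on its own count. As $\bar\mu_i$ increases, $\pi_i$ is constant while $i$ is far, then equals $1/K$, and is at least $1/K$ once $i$ leads. Further increases matter only when another arm becomes far. That arm gives up at least $(K-1)/K^2$, while the arms already far gain at most $(K-2)/K^2$ in total. So $\pi_i$ is nondecreasing in $\bar\mu_i$.

**Clean regret.** Fix an instance. After initialization, each arm has probability at least $\gamma$ in every round. By the Chernoff and Hoeffding bounds, with probability $1-o(1)$ all empirical means are accurate to within $\gamma/4$ from round $\gamma T$ onward. For large $T$, the far arms are then exactly the suboptimal arms.

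Let $y_t$ be the expected number of suboptimal pulls by round $t$. Uniformly over $t>\gamma T$,
$$y_t\le(1+K/T)\,y_{t-1}+K\gamma+o(1).$$
Hence $y_T\le e^K\big((K+1)\gamma T+o(T)\big)=o(T)$.

**Under attack.** Suppose the attack ends by round $C$, where $K\le C=o(T)$. Let $j$ be a non-target arm with the largest count at that time, call this count $m$, and let $i$ be another non-target arm. In each later round, either $j$ is not far and $\pi_j\ge1/K$, or $j$ is far and $\pi_i\ge\gamma+m/T$.

Among the rounds in $(C,T/2]$, the first alternative occurs at least $T/8$ times or the second at least $T/3$ times. Apply Chernoff bounds to the successive rounds of each kind. With probability $1-o(1)$, either $j$ receives $\Omega(T)$ pulls, or $i$ receives at least $(\gamma T+m)/4$ new pulls by round $T/2$.

In the latter case, $\bar\mu_i\ge1/5$ from round $T/2$ onward. If the target has fewer than $T/4$ pulls by then, there have already been $\Omega(T)$ non-target pulls. Otherwise its mean stays at most $1/10+4C/T<1/5$. The leader is then a non-target arm throughout the second half of the run, which gives $\Omega(T)$ non-target pulls with probability $1-o(1)$.

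For $K=2$, replace the inner maximum by $n_i$. Conditions 1 and 2 hold, and the same arguments apply with $j=i$. ∎
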